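\documentclass[11pt]{article}

\usepackage{fullpage}
\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{Thm}{Theorem}
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Cor}[Thm]{Corollary}
\newtheorem{Fact}[Thm]{Fact}
\newtheorem{Def}{Definition}

\newenvironment{proof}{\noindent {\textbf{Proof }}}{$\Box$ \medskip}

\newcommand{\ket}[1]{| #1 \rangle}
\newcommand{\bra}[1]{\langle #1 |}
\newcommand{\proj}[1]{| #1 \rangle\langle #1 |}
\newcommand{\mbC}{\mathbb{C}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\Gain}{\mathit{Gain}}
\newcommand{\gp}{g^{\mathsf p}}
\newcommand{\gu}{g^{\mathsf u}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cK}{\mathcal{K}}

\begin{document}
\title{\bf On quantum correlated equilibria without pure ancillas}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
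Wei and Zhang characterized the quantum correlated equilibria of a strategic game by finitely many matrix inequalities. Their profitable deviations are POVMs, which in general consume a pure ancilla. We ask which states are equilibria for players who have no such ancilla, but who play many copies of the game and may apply one joint projective measurement to their shares. The answer depends on the reduced state of the deviating player. If it is not maximally mixed, her gain per copy converges exponentially fast to the best POVM gain, so the same inequalities apply. Our main result is that if it is maximally mixed, no algorithm recognizes the equilibria. For an absolute constant $c>0$ and two-player games with payoffs in $[0,1]$, it is undecidable whether no projective measurement on any number of copies gains anything, or unitaries alone gain at least $c$ per copy in the limit. This holds for separable states and for pure states. The proof is a reduction from $\mathsf{MIP}^*=\mathsf{RE}$ with constant answer size. It also shows that complete passivity under unitaries on one subsystem is undecidable.
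\end{abstract}

\section{Introduction}
In a correlated equilibrium~\cite{Aum74}, each player receives a private recommendation and does best by following it. Zhang's model of quantum strategic games~\cite{Zha10} replaces the recommendations by a shared state $\rho$, which the players are meant to measure in the computational basis. The state is a quantum correlated equilibrium (QCE) if no player profits from first applying a channel to her share. Related work studies the outcomes that pure states can implement~\cite{Dec11} and the equilibria reached by learning~\cite{LPSV23}.

Wei and Zhang~\cite{WZ11} showed that QCE are easy to recognize. To each strategy $i$ of a player they attach an explicit matrix $B_i$, and she has no profitable deviation if and only if every $B_i\preceq 0$. When the condition fails they construct a profitable POVM, and they ask whether a unitary could take its place. What separates the two is a resource. A general POVM needs an ancilla in a pure state, while a unitary, or a projective measurement, needs nothing besides the share itself.

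Taken literally, their question has an easy negative answer, since no unitary changes the maximally mixed state. But a player without ancillas has other options. She can process her measurement outcomes classically. If the game is played many times, she can also act on all her shares jointly, so that each copy serves as workspace for the others. This leads to the following question: which states are equilibria against such players, and can they still be characterized?

We call $\rho$ a \emph{projective correlated equilibrium} (PCE) if, for every $N$, no player gains by a projective measurement on her share of $\rho^{\otimes N}$. We call it a \emph{unitary correlated equilibrium} (UCE) if the same holds for unitaries. Every QCE is a PCE, and every PCE is a UCE. Our main result is that neither of the two larger classes has an effective characterization.

\begin{Thm}\label{thm: main}
There are a constant $c>0$ and an algorithm with the following property. Given a Turing machine $\cM$, the algorithm outputs a two-player game with rational payoffs in $[0,1]$ and a state $\rho$ with rational entries, such that the reduced state of Player 1 is maximally mixed and:
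\begin{enumerate}
\item if $\cM$ does not halt, then $\rho$ is a PCE;
\item if $\cM$ halts, then by unitaries on her share of $\rho^{\otimes N}$, Player 1 gains at least $c$ per copy in the limit $N\to\infty$.
\end{enumerate}
The state can be required to be separable, or alternatively to be pure.
\end{Thm}

For projective deviations, a maximally mixed reduced state is the only obstacle.

\begin{Thm}\label{thm: other}
Let the payoffs lie in $[0,1]$. Suppose that a player has $m$ strategies and reduced state $\sigma\neq I/m$, so that $f=\tr\sqrt{\sigma/m}<1$. Then some projective measurement on her share of $\rho^{\otimes N}$ achieves, per copy, her best POVM gain up to an error of $4f^{N/2}$. In particular, if no player has a maximally mixed reduced state, then $\rho$ is a PCE if and only if $B_i\preceq 0$ for all players and all $i$.
\end{Thm}

The closest earlier results outside game theory come from quantum thermodynamics, where the negative of a payoff is an energy. The states from which no \emph{global} unitary extracts energy on any number of copies are the Gibbs and ground states~\cite{PW78,Len78}. The states from which no local \emph{channel} extracts energy are described by a matrix inequality~\cite{ASR+19}. Local \emph{unitaries} on a single copy are studied in~\cite{SDG22}. Theorem~\ref{thm: main} shows that for local unitaries on many copies, no decidable criterion exists.

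The proof of Theorem~\ref{thm: main} starts from $\mathsf{MIP}^*=\mathsf{RE}$~\cite{JNV+20} in its form with constant answer size~\cite{DFN+24}. That this theorem is relevant is suggested by the work of Haagerup and Musat~\cite{HM15}, who related channels with a maximally mixed ancilla to the Connes embedding problem. We use the known encoding of a nonlocal game by projections on the vertices of a graph~\cite{MRV16}, for which gap-preserving results appear in~\cite{MSS25}, and the expander replacement of~\cite{PY91}.

Two further steps are needed. First, reductions of this kind only bound an optimal value in the negative case, whereas an equilibrium requires one prescribed measurement to be \emph{exactly} optimal. A deviation may affect an arbitrarily small fraction of the workspace, so all error terms must scale with the size of the deviation. We arrange this by adding an ``idle'' answer of slightly smaller weight. Second, payoffs are linear in the player's measurement, so they cannot directly test whether two projections on the workspace are orthogonal. We enforce this through the orthogonality of the player's own measurement outcomes. Theorem~\ref{thm: other} is much easier, and uses the random sampling idea behind measurement compression~\cite{Win04}. See~\cite{SVW05} for a related argument for channels, and~\cite{KO25} for the simulation of POVMs on a single copy.

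Section~\ref{sec: pre} contains the definitions and the two results that we quote. Theorem~\ref{thm: other} is proved in Section~\ref{sec: other}, and Theorem~\ref{thm: main} in Section~\ref{sec: main}. Section~\ref{sec: cons} draws some consequences, and Section~\ref{sec: open} collects open problems.

\section{Definitions and notation}\label{sec: pre}
A POVM is a finite family of matrices $E_i\succeq 0$ with sum $I$. It is a \emph{projective measurement} if all $E_i$ are projections, some of which may be zero. The projections are then mutually orthogonal.

When an auxiliary space $\mbC^d$ is fixed, we write $\tau=\tr/d$, both on $\mbC^d$ and on spaces $H\otimes\mbC^d$. For a map $X$ between such spaces we put $\|X\|_2=\tau(X^\dag X)^{1/2}$. This norm does not increase under multiplication by a contraction. An operator $R$ on $H$ is identified with $R\otimes I$.

\subsection{Quantum strategic games}
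Each player has a Hilbert space with an orthonormal basis indexed by her strategies, and $\rho$ is a state on the tensor product of these spaces. All payoffs lie in $[0,1]$. We give the definitions for Player 1. Her space $H_1$ has dimension $m$, and her payoff is $a_{ij}$ when she plays $i\in[m]$ and the others jointly play $j$. Put
\[
\rho_j=(I\otimes\bra{j})\,\rho\,(I\otimes\ket{j}),\qquad \sigma=\sum_j\rho_j,\qquad R_i=\sum_j a_{ij}\rho_j .
\]
Thus $\sigma$ is her reduced state. If she replaces the computational basis measurement by a POVM $E=\{E_i\}_{i\in[m]}$, her payoff increases by
\begin{equation}\label{eq: gain}
\Gain(E)=\sum_i\tr(E_iR_i)-\sum_i\bra{i}R_i\ket{i}.
\end{equation}
Let $\Gain(\rho)=\max_E\Gain(E)$. The state is a QCE if this number is zero for every player. In our notation the matrices of~\cite{WZ11} are $B_i=R_i-\sum_l\proj{l}R_l$, and the theorem proved there is that $\Gain(\rho)=0$ if and only if $B_i\preceq 0$ for all $i$.

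\subsection{Deviations on many copies}
Suppose that $N$ copies of the game are played on $\rho^{\otimes N}$ and the payoffs are added. A \emph{projective deviation} of Player 1 is a projective measurement $\{P_{\mathbf i}\}_{\mathbf i\in[m]^N}$ on $H_1^{\otimes N}$. Equivalently, she applies a unitary, measures in the computational basis, and plays any function of the resulting string. There is only one round of measurement, since a measured register would itself be a pure ancilla. A \emph{unitary deviation} is the special case $P_{\mathbf i}=U^\dag\proj{\mathbf i}U$.

Her action in copy $t$ is given by the projective measurement $P_i^{(t)}=\sum_{\mathbf i:\, i_t=i}P_{\mathbf i}$. Tracing out the other copies shows that her total gain is
\begin{equation}\label{eq: total}
\sum_{t=1}^N\Gain(E^{(t)}),\qquad\text{where } E_i^{(t)}=\tr_{-t}\Big[P_i^{(t)}\big(I_t\otimes\sigma^{\otimes(N-1)}\big)\Big].
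\end{equation}
Note that this depends on the game and the state only through $\sigma$ and the $R_i$.

Let $\gp_N$ and $\gu_N$ be the largest total gains of projective and unitary deviations. Each $E^{(t)}$ is a POVM, so
\[
0\le\gu_N\le\gp_N\le N\cdot\Gain(\rho).
\]
Both sequences are superadditive. Hence the rates $\gp_\infty=\lim_N\gp_N/N$ and $\gu_\infty=\lim_N\gu_N/N$ exist and equal the corresponding suprema.

\begin{Def}
A state $\rho$ is a \emph{projective correlated equilibrium (PCE)} if $\gp_N=0$ for every $N$ and every player. It is a \emph{unitary correlated equilibrium (UCE)} if $\gu_N=0$ for every $N$ and every player.
\end{Def}

\subsection{Nonlocal games and expanders}
A nonlocal game consists of a finite question set $X$, a finite answer set $A$, a rational distribution $\pi$ on $X\times X$, and a set of \emph{losing} answer pairs $(a,b)$ for each $(x,y)$. We use the following strengthening of~\cite{JNV+20}.

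\begin{Fact}[\cite{DFN+24}]\label{fact: mip}
There are constants $\kappa$ and $s>0$, and an algorithm that maps a Turing machine $\cM$ to a nonlocal game with $|A|=\kappa$, such that the following hold.
\begin{enumerate}
\item If $\cM$ halts, there are projective measurements $\{Y_{xa}\}_{a\in A}$, $x\in X$, on some $\mbC^d$, with $Y_{xa}Y_{yb}=0$ whenever $\pi(x,y)>0$ and $(a,b)$ is losing for $(x,y)$.
\item If $\cM$ does not halt, every finite-dimensional entangled strategy loses with probability at least $s$.
\end{enumerate}
\end{Fact}
Item 1 is perfect completeness with a synchronous strategy; see~\cite{CM24} for this form, and~\cite[Corollary 18]{LIN26} for a recent version with linear systems. We apply item 2 only to strategies in which the provers share a maximally entangled state and use POVMs $\{M_{xa}\}$ and $\{M_{yb}^T\}$. The probability of the answers $(a,b)$ is then the normalized trace of $M_{xa}M_{yb}$.

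\begin{Fact}[Expanders, see~\cite{HLW06}]\label{fact: exp}
There are constants $D_0$ and $C_0$ such that on every finite nonempty set $W$ one can compute a graph of degree at most $D_0$ with the following property. For any vectors $(z_w)_{w\in W}$ in a Hilbert space, some $w_*\in W$ satisfies
\[
\sum_{w}\|z_w-z_{w_*}\|^2\le C_0\sum_{\text{edges } ww'}\|z_w-z_{w'}\|^2 .
\]
\end{Fact}
Indeed, the average of the left side over $w_*$ is $2\sum_w\|z_w-\bar z\|^2$, where $\bar z$ is the mean. So this is the usual spectral gap inequality.

\section{Characterization when the reduced state is not maximally mixed}\label{sec: other}
We first show that a POVM can be replaced by a projective measurement whenever the state occupies a small part of the space.

\begin{Lem}\label{lem: sample}
Let $\varrho$ be a state on $\cK\otimes\cK'$, with reduced state $\Sigma$ on $\cK$, and let $M=\dim\cK$. Let $\Pi$ be a projection on $\cK$ of rank $k\geq 1$, and put $\epsilon=\tr(\Sigma(I-\Pi))$. For every POVM $\{E_x\}$ on $\cK$ and all operators $0\preceq O_x\preceq I$ on $\cK'$, there is a projective measurement $\{P_x\}$ on $\cK$ with
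\[
\sum_x\tr\big((P_x\otimes O_x)\varrho\big)\ \ge\ \sum_x\tr\big((E_x\otimes O_x)\varrho\big)-4\sqrt{\epsilon+k/M}.
\]
\end{Lem}
\begin{proof}
Diagonalize each $\Pi E_x\Pi$. Draw a label $x$ together with a unit eigenvector $\xi$ of $\Pi E_x\Pi$, with probability equal to the eigenvalue divided by $k$. These probabilities sum to 1, and $\Ex\proj{\xi}=\Pi/k$. Take $M$ independent samples $(x_y,\xi_y)$, indexed by an orthonormal basis $\{\ket y\}$ of $\cK$, and set
\[
V=\sqrt{k/M}\,\sum_y\ket{y}\bra{\xi_y},\qquad O=\sum_y\proj{y}\otimes O_{x_y}.
\]
By direct computation,
\begin{equation}\label{eq: moments}
\Ex\, V^\dag OV=\sum_x\Pi E_x\Pi\otimes O_x,\qquad \Ex\, V^\dag V=\Pi,\qquad \Ex\,(V^\dag V)^2=\Big(1+\frac{k-1}{M}\Big)\Pi .
\end{equation}
Write $V=U|V|$ with $U$ unitary. Since $(U-V)^\dag(U-V)=(I-|V|)^2\preceq(I-V^\dag V)^2$, we get
\[
\Ex\,\tr\big(\Sigma(U-V)^\dag(U-V)\big)\le\epsilon+k/M.
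\]
We also have $\|O\|\le1$ and $\Ex\,\tr(\Sigma V^\dag V)\le 1$. So the Cauchy--Schwarz inequality gives
\[
\big|\Ex\,\tr(U^\dag OU\varrho)-\Ex\,\tr(V^\dag OV\varrho)\big|\le2\sqrt{\epsilon+k/M}.
\]
In the same way, removing the two factors $\Pi$ from the first expression in Eq.~\eqref{eq: moments} changes its expectation in $\varrho$ by at most $2\sqrt\epsilon$. Finally, $U^\dag OU=\sum_xP_x\otimes O_x$ for the projective measurement $P_x=\sum_{y:\,x_y=x}U^\dag\proj{y}U$. Some choice of the samples does at least as well as the average.
\end{proof}

\begin{proof}\textbf{of Theorem~\ref{thm: other}.}
Apply the lemma to $\varrho=\rho^{\otimes N}$ and $\cK=H_1^{\otimes N}$. Take as POVM the $N$-th tensor power of an optimal one, and let $O_{\mathbf i}=\sum_{\mathbf j}\big(\frac1N\sum_ta_{i_tj_t}\big)\proj{\mathbf j}$. Let $\Pi$ project onto the eigenvectors of $\Sigma=\sigma^{\otimes N}$ with eigenvalue at least $1/M=m^{-N}$. Summing over the eigenvalues $\lambda$ of $\Sigma$,
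\[
\epsilon+k/M=\sum_\lambda\min\{\lambda,1/M\}\le\sum_\lambda\sqrt{\lambda/M}=f^N .
\]
Hence $\gp_N/N\ge\Gain(\rho)-4f^{N/2}$. By Cauchy--Schwarz, $f<1$ when $\sigma\ne I/m$. Therefore $\gp_\infty=\Gain(\rho)$, and the last assertion follows from~\cite{WZ11}.
\end{proof}

\section{Undecidability when the reduced state is maximally mixed}\label{sec: main}
In Section~\ref{sec: noise} we reduce deviations on many copies to measurements on one copy with a maximally mixed workspace. In Section~\ref{sec: graph} we turn the nonlocal game into a weighted graph, and in Section~\ref{sec: game} we turn the graph into a strategic game. The last two subsections prove the two items of Theorem~\ref{thm: main}.

\subsection{Other copies as workspace}\label{sec: noise}
For a projective measurement $P=\{P_i\}_{i\in[m]}$ on $H_1\otimes\mbC^d$, we write $\Gain(P)$ for the gain of the POVM $E_i=(\mathrm{id}\otimes\tau)(P_i)$. The second part of the next lemma uses the familiar observation that a maximally mixed ancilla can be reused~\cite{BWGE18}.

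\begin{Lem}\label{lem: noise}
Suppose that $\sigma=I/m$.
\begin{enumerate}
\item If $\Gain(P)\le0$ for all $d$ and all $P$, then $\gp_N=0$ for all $N$.
\item If every $P_i$ has rank $d$, then $\gu_\infty\ge\Gain(P)$.
\end{enumerate}
\end{Lem}
\begin{proof}
The first part follows from Eq.~\eqref{eq: total} with $d=m^{N-1}$.

For the second part, choose a unitary $U_0$ with $P_i=U_0^\dag(\proj i\otimes I)U_0$ for all $i$. Player 1 sets aside her shares of $N_0$ copies as a workspace. Write its dimension as $m^{N_0}=pd+d'$ with $0\le d'<d$. On $H_1$ together with the workspace, let $U$ be the direct sum of $p$ copies of $U_0$ and the identity on $H_1\otimes\mbC^{d'}$. She applies $U$ to each of the other $N-N_0$ copies in turn, always with the same workspace.

The steps before copy $t$ act unitarily on the workspace and her earlier shares, whose joint state is maximally mixed. They do not touch copy $t$. So when copy $t$ is reached, the workspace is maximally mixed and independent of that copy. The later steps do not touch copy $t$ either, and hence it gains $(1-d'/m^{N_0})\Gain(P)$. Each workspace copy loses at most 1. Let $N\to\infty$ and then $N_0\to\infty$.
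\end{proof}

\subsection{A weighted graph with an idle solution}\label{sec: graph}
Take the nonlocal game of Fact~\ref{fact: mip}, and write $\pi$ as the uniform distribution on a list $(x_h,y_h)_{h\in[\ell]}$, with repetitions allowed. The set of \emph{sites} is $W=[\ell]\times\{1,2\}$, and $r=|W|=2\ell$. Each site $w$ carries a question $x(w)$, given by $x(h,1)=x_h$ and $x(h,2)=y_h$. Let $W_x$ be the set of sites with question $x$, discarding questions that are never asked. Fix an expander on each $W_x$, and one more on all of $W$.

The graph $\Gamma=(\cV,\cE)$ has vertex set $\cV=W\times(A\cup\{0\})$, where $0$ is a new symbol. The $r$ vertices $(w,0)$ are \emph{idle}, and the others are \emph{active}. We join $(w,a)$ and $(w',b)$ by a single edge if at least one of the following holds:
\begin{enumerate}
\item[(E1)] $w=w'$ and $a\ne b$;
\item[(E2)] $w=(h,1)$, $w'=(h,2)$, and $(a,b)\in A\times A$ is losing for $(x_h,y_h)$;
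\item[(E3)] $ww'$ is an edge of the expander on some $W_x$, and $a\ne b$;
\item[(E4)] $ww'$ is an edge of the expander on $W$, and exactly one of $a,b$ is $0$.
\end{enumerate}
The graph has no loops, and no two idle vertices are adjacent. Its degree is at most $\kappa(2+2D_0)$. We fix a power of 4 that is at least this number, and call it $D$. Give weight $\omega_v=1$ to the active vertices and $\omega_v=1-\eta$ to the idle ones.

\begin{Lem}\label{lem: graph}
There is a rational constant $\eta\in(0,1)$, independent of $\cM$, such that the following hold.
\begin{enumerate}
\item If $\cM$ halts, there are projections $Z_v$ on some $\mbC^d$ such that $Z_v=0$ for idle $v$, $Z_uZ_v=0$ for $uv\in\cE$, and $\sum_v\tau(Z_v)=r$.
\item If $\cM$ does not halt, then for all $d$ and all operators $0\preceq Z_v\preceq I$ on $\mbC^d$,
\begin{equation}\label{eq: graph}
\sum_v\omega_v\tau(Z_v)\le(1-\eta)r+3\sum_{uv\in\cE}\tau(Z_uZ_v).
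\end{equation}
\end{enumerate}
\end{Lem}
Note that Eq.~\eqref{eq: graph} is an equality when $Z_v=I$ on the idle vertices and $Z_v=0$ elsewhere.

\medskip
\begin{proof}
For the first part, take $Z_{wa}=Y_{x(w),a}$ for $a\in A$.

For the second part, define
\[
\Delta=r-\sum_v\tau(Z_v)+3\sum_{uv\in\cE}\tau(Z_uZ_v),\qquad \mu=\sum_w\big(1-\tau(Z_{w0})\big).
\]
Then Eq.~\eqref{eq: graph} says that $\Delta-\eta\mu\ge0$. This expression is affine in each $Z_v$ separately, so its minimum is attained when all $Z_v$ are projections. It thus suffices to prove $\mu=O(\Delta)$ for projections, where the implied constants depend only on $\kappa,s,D_0,C_0$.

\emph{Step 1: local consistency.} Let $S_w=\sum_{a\in A\cup\{0\}}Z_{wa}$. Expanding the square gives
\[
\|I-S_w\|_2^2=1-\tau(S_w)+2\sum_{\{a,b\}:\,a\ne b}\tau(Z_{wa}Z_{wb}).
\]
The pairs in this sum are the edges of type (E1). Since $\tau(Z_uZ_v)=\|Z_uZ_v\|_2^2$ for projections, we obtain
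\begin{equation}\label{eq: Delta}
\sum_w\|I-S_w\|_2^2+\sum_{uv\in\cE}\|Z_uZ_v\|_2^2\le\Delta .
\end{equation}
For two families of operators indexed by the sites, write $X_w\approx X'_w$ if $\sum_w\|X_w-X'_w\|_2^2=O(\Delta)$. This relation is preserved by multiplication with contractions, and by sums and chains of bounded length.

\emph{Step 2: global consistency.} For any sites $w,w'$ and any $a\in A\cup\{0\}$,
\[
Z_{wa}-Z_{w'a}=Z_{wa}(I-S_{w'})-(I-S_w)Z_{w'a}+\sum_{b\ne a}\big(Z_{wa}Z_{w'b}-Z_{wb}Z_{w'a}\big).
\]
If $ww'$ is an edge of the expander on some $W_x$, all products in the last sum belong to edges of type (E3). By Eq.~\eqref{eq: Delta} and the degree bound, the sum of $\|Z_{wa}-Z_{w'a}\|_2^2$ over all these edges $ww'$ and all $a$ is $O(\Delta)$. By (E4), the same holds for the expander on $W$ and $a=0$.

Apply Fact~\ref{fact: exp} on each $W_x$ to the vectors $(Z_{wa})_{a\in A}$, and let $(T_{xa})_{a\in A}$ be the vector at the selected site. Apply it on $W$ to the vectors $Z_{w0}$, and let $I-q$ be the projection at the selected site. Then
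\begin{equation}\label{eq: reps}
Z_{wa}\approx T_{x(w),a}\quad(a\in A),\qquad Z_{w0}\approx I-q .
\end{equation}
Any two projections satisfy $|\tau(Z)-\tau(Z')|\le\tau(Z)+\tau(Z')-2\tau(ZZ')=\|Z-Z'\|_2^2$. Hence
\begin{equation}\label{eq: mu}
\mu\le r\,\tau(q)+O(\Delta).
\end{equation}
If $q=0$ we are done, so assume $q\ne0$.

\emph{Step 3: a strategy on the range of $q$.} Put $T_x=\sum_{a\in A}T_{xa}$. By Eqs.~\eqref{eq: Delta} and~\eqref{eq: reps},
\begin{equation}\label{eq: corner}
T_{x(w)}\approx S_w-Z_{w0}\approx q,\qquad T_{x(w),a}(I-q)\approx Z_{wa}Z_{w0}\approx0 .
\end{equation}
Let $C_x:q\mbC^d\to\mbC^A\otimes\mbC^d$ be the column with blocks $T_{xa}q$, so that $C_x^\dag C_x=qT_xq$. Take a polar decomposition $C_x=K_x|C_x|$ in which $K_x$ is an isometry. Denote its blocks by $K_{xa}$, extended by zero on the kernel of $q$. Since $|\sqrt\lambda-1|\le|\lambda-1|$ for $\lambda\ge0$,
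\[
\sum_a\|K_{xa}-T_{xa}q\|_2^2=\big\|q-|C_x|\big\|_2^2\le\|q-qT_xq\|_2^2\le\|q-T_x\|_2^2 .
\]
Together with Eqs.~\eqref{eq: reps} and~\eqref{eq: corner}, this gives $K_{x(w),a}\approx Z_{wa}$ for $a\in A$.

For each $x$, the operators $M_{xa}=K_{xa}^\dag K_{xa}$ form a POVM on $q\mbC^d$. The normalized trace of this space is $\tau/\tau(q)$, and $\tau(M_{xa}M_{yb})=\|K_{xa}K_{yb}^\dag\|_2^2$. So Fact~\ref{fact: mip} yields
\[
s\,\ell\,\tau(q)\le\sum_{h}\sum_{(a,b)}\|K_{x_ha}K_{y_hb}^\dag\|_2^2
\le2\sum_h\sum_{(a,b)}\|Z_{(h,1),a}Z_{(h,2),b}\|_2^2+O(\Delta),
\]
where $(a,b)$ runs over the losing pairs for $(x_h,y_h)$. The right side is $O(\Delta)$ by (E2) and Eq.~\eqref{eq: Delta}. As $r=2\ell$, Eq.~\eqref{eq: mu} now gives $\mu=O(\Delta)$.
\end{proof}

\subsection{The game and the state}\label{sec: game}
Let $L$ be a space with one coordinate for each edge of $\Gamma$, and $D-\deg(v)$ further private coordinates for each vertex $v$. In this way $D$ coordinates belong to $v$. Let $\ket{\psi_v}\in L$ have entry $1/\sqrt D$ on these coordinates and $0$ elsewhere. For $u\ne v$,
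\begin{equation}\label{eq: overlap}
\langle\psi_u|\psi_v\rangle=1/D\ \text{ if } uv\in\cE,\qquad \langle\psi_u|\psi_v\rangle=0\ \text{ otherwise.}
\end{equation}
Let $L'$ be a second space, with orthonormal basis $\{\ket{\phi_v}\}_{v\in\cV}$. Put $H_1=L\oplus L'$, and let $\Pi_L$ and $\Pi_{L'}$ be the projections onto the two summands. The dimension of $H_1$ is
\begin{equation}\label{eq: size}
m\le(D+1)|\cV|=(D+1)(\kappa+1)r .
\end{equation}
The Gram matrix of the $\psi_v$ has nonnegative entries and row sums at most 2, so
\begin{equation}\label{eq: frame}
\sum_v\proj{\psi_v}\preceq2\Pi_L .
\end{equation}

\paragraph{Strategies of Player 1.} Different idle vertices have disjoint sets of coordinates. For each idle $v$, replace its $D$ coordinate vectors by the normalized Hadamard basis of their span, which contains $\psi_v$. Keep the other coordinate vectors of $L$ and all the $\phi_v$. This is the computational basis of $H_1$. All $\psi_v$ have rational entries in it, because $D$ is a power of 4.

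We name the basis vectors as follows, and attach to each of them a projection $\Pi_i$ with $\Pi_i\ket i=\ket i$.
\begin{itemize}
\item Each vertex $v$ is a strategy, with $\ket v=\ket{\psi_v}$ if $v$ is idle and $\ket v=\ket{\phi_v}$ if $v$ is active. In both cases $\Pi_v=\proj{\psi_v}+\proj{\phi_v}$.
\item The remaining $\dim L-r$ basis vectors in $L$ are the \emph{$L$-fillers}, with $\Pi_i=\Pi_L$.
\item The remaining $r$ basis vectors in $L'$ are the \emph{$L'$-fillers}, with $\Pi_i=\Pi_{L'}$.
\end{itemize}

\paragraph{The state.} Player 2 has two strategies $v$ and $\bar v$ for each vertex, and one more strategy $*$. Define
\[
G_v=\tfrac12\proj{\psi_v},\qquad G_{\bar v}=\proj{\phi_v},\qquad G_*=\Pi_L-\sum_vG_v,\qquad \rho=\frac1m\sum_jG_j\otimes\proj j .
\]
By Eq.~\eqref{eq: frame}, the $G_j$ form a POVM. So $\rho$ is a separable rational state with $\sigma=I/m$.

\paragraph{The payoffs.} Player 2 always receives 0, and so never gains by deviating. Let $\Lambda=42D^3$. The payoffs of Player 1 are the following numbers divided by $2\Lambda+2$:
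\begin{itemize}
\item strategy $v$ earns $2(\Lambda+\omega_v)$ against $v$, and $\Lambda$ against $\bar v$;
\item an $L$-filler earns $\Lambda$ against $*$ and against every $v$;
\item an $L'$-filler earns $\Lambda$ against every $\bar v$;
\item all other entries are $0$.
\end{itemize}
Put $\gamma=(2\Lambda+2)m$. Then
\begin{equation}\label{eq: R}
\gamma R_v=\Lambda\Pi_v+\omega_v\proj{\psi_v}\ \text{ for a vertex } v,\qquad \gamma R_i=\Lambda\Pi_i\ \text{ for a filler } i.
\end{equation}

Now let $P$ be any projective measurement on $H_1\otimes\mbC^d$. Consider the isometries $J_v=\ket{\psi_v}\otimes I$ and $F_v=\ket{\phi_v}\otimes I$ from $\mbC^d$ to $H_1\otimes\mbC^d$, and set
\[
Q_v=J_v^\dag P_vJ_v,\qquad \delta_i=\|(I-\Pi_i)P_i\|_2,\qquad \delta^2=\sum_i\delta_i^2 .
\]
We have $\delta_i^2=\tau(P_i(I-\Pi_i))$, and so $\sum_i\tau(P_i\Pi_i)=m-\delta^2$. Also $\gamma\sum_i\bra iR_i\ket i=\Lambda m+(1-\eta)r$. Thus Eq.~\eqref{eq: gain} becomes
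\begin{equation}\label{eq: key}
\gamma\cdot\Gain(P)=\sum_v\omega_v\tau(Q_v)-(1-\eta)r-\Lambda\delta^2 .
\end{equation}

\paragraph{A pure state.} Each $G_j/m$ is a real rational positive semi-definite matrix. By symmetric Gaussian elimination and the four-square theorem, one can compute real rational vectors $z_{jp}$ with $G_j/m=\sum_p\proj{z_{jp}}$. Replace strategy $j$ of Player 2 by copies $(j,p)$ with the same payoffs, and take the unit vector $\sum_{j,p}\ket{z_{jp}}\otimes\ket{j,p}$ as the state. This leaves $\sigma$ and all $R_i$ unchanged. By Eq.~\eqref{eq: total}, the two cases below apply to this pure state as well.

\subsection{$\cM$ halts: gain by an explicit unitary}
Take the projections $Z_v$ from the first part of Lemma~\ref{lem: graph}, and define
\[
P_v=\proj{\psi_v}\otimes Z_v+\proj{\phi_v}\otimes(I-Z_v).
\]
These are projections of rank $d$. They are mutually orthogonal, because for $u\ne v$ either $Z_uZ_v=0$ or $\langle\psi_u|\psi_v\rangle=0$.

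The ranks of the $Z_v$ add up to $rd$. So the orthogonal complement of the ranges of the $P_v$ consists of a subspace of $L\otimes\mbC^d$ of dimension $(\dim L-r)d$, and a subspace of $L'\otimes\mbC^d$ of dimension $rd$. Split the first into orthogonal pieces of dimension $d$, one for each $L$-filler. Split the second in the same way among the $L'$-fillers.

We obtain a projective measurement $P$ in which all ranks equal $d$, with $\delta=0$ and $Q_v=Z_v$. By Lemma~\ref{lem: noise} and Eqs.~\eqref{eq: size} and~\eqref{eq: key},
\[
\gu_\infty\ge\Gain(P)=\frac{\eta r}{\gamma}\ge\frac{\eta}{(2\Lambda+2)(D+1)(\kappa+1)} .
\]
The right side is an absolute constant, which we take as $c$. This proves item 2 of Theorem~\ref{thm: main}.

\subsection{$\cM$ does not halt: no gain by any projective measurement}
Let $P$ be any projective measurement on $H_1\otimes\mbC^d$, with no assumption on the ranks. The next lemma shows that $P_v$ nearly preserves the subspace $\psi_v\otimes\mbC^d$. The reason is that no other strategy can overlap both $\psi_v$ and $\phi_v$ without paying a penalty.

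\begin{Lem}\label{lem: invariant}
Let $\epsilon_v=\|P_vJ_v-J_vQ_v\|_2$. Then $\sum_v\epsilon_v^2\le6\delta^2$.
\end{Lem}
\begin{proof}
Since $I-J_vJ_v^\dag=(I-\Pi_v)+F_vF_v^\dag$, we have
\begin{equation}\label{eq: split}
P_vJ_v-J_vQ_v=(I-J_vJ_v^\dag)P_vJ_v=(I-\Pi_v)P_vJ_v+F_v\,(F_v^\dag P_vJ_v).
\end{equation}
Let $P'$ be the sum of the $P_i$ over the $L'$-fillers, and let $P''_v=I-P_v-P'$. Both are projections. From $F_v^\dag J_v=0$ we get $F_v^\dag P_vJ_v=-F_v^\dag P''_vJ_v-F_v^\dag P'J_v$. Therefore
\begin{equation}\label{eq: three}
\epsilon_v\le\delta_v+\|F_v^\dag P''_v\|_2+\|P'J_v\|_2 .
\end{equation}
If $i$ is a vertex or an $L$-filler, then $\sum_{v\ne i}\proj{\phi_v}\preceq I-\Pi_i$. Summing over these $i$,
\[
\sum_v\|F_v^\dag P''_v\|_2^2=\sum_{i}\tau\Big(P_i\sum_{v\ne i}\proj{\phi_v}\Big)\le\sum_{i\text{ not an $L'$-filler}}\delta_i^2 .
\]
If $i$ is an $L'$-filler, then $I-\Pi_i=\Pi_L$. So Eq.~\eqref{eq: frame} gives
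\[
\sum_v\|P'J_v\|_2^2=\tau\Big(P'\sum_v\proj{\psi_v}\Big)\le2\sum_{i\text{ an $L'$-filler}}\delta_i^2 .
\]
Thus the squares of the three terms in Eq.~\eqref{eq: three}, summed over $v$, add up to at most $2\delta^2$. The claim follows by Cauchy--Schwarz.
\end{proof}

We apply Lemma~\ref{lem: graph} to the operators $Z_v=Q_v^2$, which satisfy $0\preceq Z_v\preceq I$. By Eq.~\eqref{eq: split}, the maps $J_vQ_v$ and $P_vJ_v-J_vQ_v$ have orthogonal ranges. Hence
\begin{equation}\label{eq: pyth}
\tau(Q_v)=\|P_vJ_v\|_2^2=\tau(Z_v)+\epsilon_v^2 .
\end{equation}
Next let $uv\in\cE$. Since $P_uP_v=0$, Eq.~\eqref{eq: overlap} gives
\[
\frac1DQ_uQ_v=(J_uQ_u)^\dag J_vQ_v=(J_uQ_u-P_uJ_u)^\dag J_vQ_v+(P_uJ_u)^\dag(J_vQ_v-P_vJ_v).
\]
So $\tau(Z_uZ_v)=\|Q_uQ_v\|_2^2\le2D^2(\epsilon_u^2+\epsilon_v^2)$. As all degrees are at most $D$,
\begin{equation}\label{eq: edges}
\sum_{uv\in\cE}\tau(Z_uZ_v)\le2D^3\sum_v\epsilon_v^2\le12D^3\delta^2 .
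\end{equation}
Combining Eqs.~\eqref{eq: graph}, \eqref{eq: key}, \eqref{eq: pyth} and~\eqref{eq: edges},
\begin{align*}
\gamma\cdot\Gain(P)&\le\sum_v\omega_v\tau(Z_v)-(1-\eta)r+6\delta^2-\Lambda\delta^2\\
&\le(36D^3+6-\Lambda)\,\delta^2\ \le\ 0 .
\end{align*}
By Lemma~\ref{lem: noise}, $\gp_N=0$ for all $N$. Hence $\rho$ is a PCE, and the proof of Theorem~\ref{thm: main} is complete.

\section{Consequences}\label{sec: cons}
When $\sigma\ne I/m$, Theorem~\ref{thm: other} bounds the number of copies needed for a profitable projective deviation. When $\sigma=I/m$, there is no computable bound.

\begin{Cor}
For games and states with rational entries, recognizing PCE and recognizing UCE are both $\mathsf{coRE}$-complete under computable reductions. Moreover, for every computable function $T$ there is an instance in which Player 1 has $m$ strategies, $\gp_N=0$ for all $N\le T(m)$, and yet $\gu_\infty\ge c$.
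\end{Cor}
\begin{proof}
For fixed $N$, the conditions $\gp_N>0$ and $\gu_N>0$ are first-order statements over the reals, so they are decidable~\cite{Tar51}. Searching over $N$ and the players places both problems in $\mathsf{coRE}$. Hardness is Theorem~\ref{thm: main}. If the last assertion failed for some $T$, we could decide whether $\cM$ halts by testing $\gp_N>0$ for all $N\le T(m)$.
\end{proof}

Taking $-\sum_{ij}a_{ij}\proj{i,j}$ as a Hamiltonian turns $\gu_N$ into the largest energy that a unitary on the first subsystem extracts from $N$ non-interacting copies. This gives the thermodynamic form of the result.

\begin{Cor}
Given a rational state $\rho$ and a rational Hamiltonian on $H_1\otimes H_2$, it is undecidable whether, for some $N$, a unitary on $H_1^{\otimes N}$ lowers the total energy of $\rho^{\otimes N}$. This holds even if $\rho$ is separable and the Hamiltonian is diagonal in a product basis.
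\end{Cor}

The equilibria in Theorem~\ref{thm: main} depend on $\sigma$ being exactly maximally mixed. For an active vertex $v$, Eq.~\eqref{eq: R} gives
\[
\gamma B_v=\Lambda(\Pi_v-I)+\proj{\psi_v}-(1-\eta)\sum_{u\text{ idle}}\proj{\psi_u},
\]
and so $\gamma\bra{\psi_v}B_v\ket{\psi_v}\ge1-1/D>0$. Every non-halting machine therefore yields a PCE that is not a QCE. For such a state, the POVM of~\cite{WZ11} cannot be replaced by a projective measurement on any number of copies. If we mix the state with an arbitrarily small amount of a product basis state, Theorem~\ref{thm: other} applies, and $\gp_\infty$ jumps from $0$ to nearly $\Gain(\rho)$. Thus $\gp_\infty$ is discontinuous in $\rho$.

A few pure qubits have a similar effect. Suppose that the player owns $b$ qubits in the state $\ket 0$, in total and not per copy. Lemma~\ref{lem: sample} with $\Pi=I\otimes\proj{0}^{\otimes b}$ shows that, for every $\rho$ and every $N$, a projective measurement then gains at least $\Gain(\rho)-4\cdot2^{-b/2}$ per copy.

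\section{Open problems}\label{sec: open}
We end with some questions that our methods leave unanswered.
\begin{enumerate}
\item In our games the number of strategies grows with $\cM$. Is recognizing PCE undecidable for some fixed number of strategies?

\item What is the largest constant $c$ for which Theorem~\ref{thm: main} holds? Ours is very small.

\item If the player owns a single pure qubit in total, is her limiting gain per copy computable?

\item Player 2 is indifferent in our construction. Does the theorem hold for zero-sum games, or for games in which both players have the same payoff?
\end{enumerate}

\end{document}
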